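# ON THE SHARP STEP-SIZE DEPENDENCE OF A PROJECTION-BASED ALGORITHM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case complexity of the inertial hybrid gradient algorithm of Liu and Qin, run with a constant step size $\beta$, bounded nonnegative inertia and equal initial points. The mapping is pseudo-monotone and $L$-Lipschitz continuous, a solution lies within distance $d$, and the target residual is $\varepsilon$. We assume that $\beta L$ is small and $Ld/\varepsilon$ is large. For unconstrained problems in dimension at least three, the number of iterations has exact order
$$\min\Big\{\frac{L^2d^3}{\beta\varepsilon^3},\ \frac{d^2}{\beta^2\varepsilon^2}\Big\},$$
and it is asymptotic to $L^2d^3/(3\beta\varepsilon^3)$ as $Ld/\varepsilon\to\infty$ and $\beta L^2d/\varepsilon\to0$. With constraints the exact order is $d^2/(\beta\varepsilon)^2$, already for linear programs in the plane. The lower bounds hold even if the inertial parameters are chosen adaptively.

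**Keywords** Iteration complexity, lower bound, variational inequality problem, hybrid method, inertial method, pseudo-monotone mapping.

**MSC(2010)** 47J20, 65K15, 90C33, 90C60.

## 1. Introduction

In what follows, $H$ denotes a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For $F:H\to H$, the variational inequality problem asks for $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Its solution set is written $VI(C,F)$. For $C=H$, the problem is the equation $Fx=0$. The mapping $F$ is called

(i) $L$-Lipschitz continuous if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in H$;

(ii) monotone if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in H$;

(iii) pseudo-monotone if $\langle Fy,x-y\rangle\ge0$ implies $\langle Fx,x-y\rangle\ge0$ for all $x,y\in H$.

A basic method for (1.1) is Korpelevich's extragradient method [8],
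$$y_n=P_C(x_n-\beta Fx_n),\qquad x_{n+1}=P_C(x_n-\beta Fy_n).\tag{1.2}$$
Hybrid methods force strong convergence by projecting the initial point onto the intersection of two sets that contain the solutions. The idea is due to Haugazeau [7] and was developed in [2, 11, 13]. Liu and Qin [9] combined it with an inertial step, which includes the reflected step of Malitsky [10]. They require $\beta<\min\{1,1/(2L^2)\}$. For large $L$ this is far below the usual scale $1/L$, which raises the question of what such small steps cost and whether inertia compensates for them.

The closest quantitative results that we know are the following. Pang [12] obtained rates and slow examples for Haugazeau's method on best approximation problems. Marques Alves, Navarro Caballero and Marcavillaca [1, Theorem 3.7] proved a residual bound for an inertial hybrid proximal method. In our notation it amounts to $O(d^2/(\beta\varepsilon)^2)$ iterations, and the same reasoning applies to the algorithm of [9].

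In this paper, we find the true dependence on $\beta$ under the assumptions stated in the abstract. For equations, the factor $\beta^{-2}$ improves to $\beta^{-1}$ when $\beta$ is small compared with $\varepsilon/(L^2d)$, while the exponent of $1/\varepsilon$ rises from two to three. In this range the hybrid method has a better worst case than (1.2) with the same step size, by an unbounded factor. A monotone example in $\mathbb R^3$ shows that the new bound is asymptotically exact, including the constant $1/3$, for every bounded nonnegative inertial rule. No such example exists in the plane. A second example shows that the improvement does not extend to constrained problems.

Our upper bound compares the iterates with the regularization path of Browder [4]. Such comparisons are classical for methods with prescribed regularization parameters; see [5], and [3, 6] for recent work. Here no such parameter is prescribed, and the task is to find the speed that the projections produce.

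We shall use two known lemmas.

**Lemma 1.1** ([14]). *If $B\subseteq H$ is nonempty, bounded, closed and convex, and $F$ is continuous and pseudo-monotone, then $VI(B,F)\ne\emptyset$.*

**Lemma 1.2** (Haugazeau's formula [2, 7]). *Let $x\ne0$, $f\in H$ and $\Delta>0$. Suppose that $\lambda=-\langle f,x\rangle/\|x\|^2>0$, and put $u=f+\lambda x$, so that $u\perp x$. Let $x^+$ be the point of least norm in*
$$\{w:\ \langle x,w-x\rangle\ge0,\ \ \langle f,x-w\rangle\ge\Delta\}.$$

(I) *If $\|u\|^2<\lambda\Delta$, then $x^+=-bf$, where $b=(\lambda\|x\|^2+\Delta)/\|f\|^2>1/\lambda$.*

(II) *If $\|u\|^2\ge\lambda\Delta$, then $x^+=x-bu$, where $b=\Delta/\|u\|^2\le1/\lambda$. Moreover, $\|x^+\|^2-\|x\|^2=b\Delta$.*

We speak of steps of type I and type II. The formulas agree when $\|u\|^2=\lambda\Delta$, so $x^+$ depends continuously on the data.

## 2. The algorithm and its complexity

We work under the following assumptions.

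(a) $F:H\to H$ is pseudo-monotone and $L$-Lipschitz continuous.

(b) $x_0\in C$, and some point of $VI(C,F)$ lies within distance $d$ of $x_0$.

(c) The step size $\beta>0$ is constant, and $0\le\alpha_n\le\alpha$. The rule selecting $\alpha_n$ may depend on the problem and on the iterates. We put $A=1+\alpha$.

**Algorithm 2.1** (Liu and Qin [9]). Set $x_1=x_0$. For $n\ge1$, compute
$$\begin{aligned}
y_n&=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_n=P_C(x_n-\beta Fy_n),\\
C_n&=\{w\in H:\langle x_n-z_n-\beta Fy_n+\beta Fz_n,z_n-w\rangle\ge0\},\\
Q_n&=\{w\in H:\langle x_n-w,x_0-x_n\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap Q_n}x_0.
\end{aligned}$$

**Remark 2.1.** In [9], $x_1$ is arbitrary. Some restriction is needed, because $\|x_n-x_0\|$ is nondecreasing and a distant $x_1$ excludes convergence to the nearest solution. Boundedness of $\{\alpha_n\}$ is used implicitly in [9, (2.10)]. Our upper bounds do not need the weak continuity assumed there, and our examples satisfy it.

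We measure accuracy by
$$R(x)=\beta^{-1}\|x-P_C(x-\beta Fx)\|,$$
which is the residual of [9, Section 3] divided by $\beta$. For $C=H$ it equals $\|Fx\|$. Let $N$ be the number of iterates $x_1,x_2,\dots$ preceding the first one with $R(x_n)<\varepsilon$, and put
$$\gamma=\beta L,\qquad\kappa=Ld/\varepsilon.$$
Fix $H$ and an inertial rule as in (c). Let $\mathcal N_{\rm vi}$ be the supremum of $N$ over all $(C,F,x_0)$ satisfying (a) and (b). Let $\mathcal N_{\rm eq}$ be the supremum over those with $C=H$.

**Theorem 2.1.** *There is $c=c(\alpha)$ such that the following holds for $\gamma\le1/c$ and $\kappa\ge c$, with implied constants depending only on $\alpha$.*

(i) *If $\dim H\ge3$, then*
$$\mathcal N_{\rm eq}\asymp\min\Big\{\frac{\kappa^3}{\gamma},\frac{\kappa^2}{\gamma^2}\Big\}.$$
*Moreover, $\mathcal N_{\rm eq}=(1+o(1))\,\kappa^3/(3\gamma)$ as $\kappa\to\infty$ and $\gamma\kappa\to0$.*

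(ii) *If $\dim H\ge2$, then $\mathcal N_{\rm vi}\asymp\kappa^2/\gamma^2$.*

We prove the upper bounds here and the lower bounds in Section 3. Replacing $F$ by $\varepsilon^{-1}F(x_0+\varepsilon\,\cdot/L)$ and $C$ by $L(C-x_0)/\varepsilon$, we may assume that
$$x_0=0,\qquad L=\varepsilon=1,\qquad\beta=\gamma,\qquad d=\kappa.$$

Write $r_n=\|x_n\|$ and $s_n=\|x_{n+1}-x_n\|$. For $x^*\in VI(C,F)$ we have $\langle Fz_n,z_n-x^*\rangle\ge0$ and $\langle x_n-\gamma Fy_n-z_n,z_n-x^*\rangle\ge0$. Hence $x^*\in C_n$, and induction from $Q_1=H$ gives $x^*\in Q_n$. So the algorithm is well defined, and
$$r_n^2+\|x_n-x^*\|^2\le\|x^*\|^2,\qquad s_n^2\le r_{n+1}^2-r_n^2.\tag{2.1}$$

We first record the standard estimate; compare [1].

**Proposition 2.1.** *If $\gamma\le1/4$, then $N\le(2+5\alpha\gamma)^2\kappa^2/\gamma^2$.*

**Proof.** Put $w=x_n-z_n$ and $\xi=\gamma(Fy_n-Fz_n)$. The inclusion $x_{n+1}\in C_n$ reads
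$$\|w-\xi\|^2\le\langle w-\xi,x_n-x_{n+1}-\xi\rangle,$$
so $\|w\|\le s_n+2\|\xi\|$. Since $\|\xi\|\le\gamma(\|w\|+\alpha s_{n-1})$, we obtain
$$\gamma R(x_n)\le\|w\|+\alpha\gamma s_{n-1}\le2s_n+5\alpha\gamma s_{n-1}.$$
Now use $\sum s_n^2\le\kappa^2$, which follows from (2.1). □

The next lemma describes the regularization path, parametrized by its norm.

**Lemma 2.1.** *Let $C=H$ and $0<r\le r'<\operatorname{dist}(0,F^{-1}(0))$. There is a unique $p=p(r)$ with $\|p\|=r$ and $Fp=-\mu p$ for some $\mu>0$. It satisfies*
$$\langle p,w-p\rangle\le0\ \Longrightarrow\ \langle Fw,w-p\rangle\ge0,\tag{2.2}$$
$$\|p(r')-p(r)\|\le(1+2/\mu)(r'-r).\tag{2.3}$$

**Proof.** The closed ball of radius $r$ contains no zero of $F$, so Lemma 1.1 applied to it gives such a point. Pseudo-monotonicity gives (2.2).

Let $rv$ and $r'v'$ be such points, with $\|v\|=\|v'\|=1$. Apply (2.2) at $r'v'$ with $w=r'v$. Then
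$$0\le\langle Fw,v-v'\rangle\le-\tfrac12\mu r\|v-v'\|^2+(r'-r)\|v-v'\|.$$
Thus $r\|v-v'\|\le2(r'-r)/\mu$, which gives uniqueness and (2.3). □

**Theorem 2.2.** *There are absolute constants $\sigma_0\in(0,1)$ and $K$ such that, if $C=H$ and $\sigma:=A\sqrt{\gamma\kappa}\le\sigma_0$, then*
$$N\le(1+K\sigma)\frac{(1+\kappa)^3}{3\gamma}.$$
*If in addition $\dim H\le2$, then $N\le(1+K\sigma)(1+\kappa)^2/(2\gamma)$.*

**Proof.** In this proof, $O(\cdot)$ denotes a scalar or vector bounded with an absolute constant, and $\sigma_0$ is sufficiently small. We may assume $N\ge1$. Then $G:=\|F(0)\|\in[1,\kappa]$, so $A\gamma G\le\sigma^2$. Since $C=H$,
$$C_n=\{w:\langle Fz_n,x_n-w\rangle\ge\Delta_n\},\qquad\Delta_n=\gamma\langle Fz_n,Fy_n\rangle.\tag{2.4}$$

**Step 1. The initial iterations.** On the ball $\|x\|\le1/3$ we have $2G/3\le\|Fx\|\le4G/3$. Put $v_n=-Fz_n/\|Fz_n\|$. We claim that, while $r_n<1/4$,
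$$x_{n+1}=r_{n+1}v_n,\qquad r_{n+1}-r_n\ge\gamma/2,\qquad s_n\le4\gamma G.\tag{2.5}$$

Assume this for all smaller indices, and recall that $s_0=0$. Then $y_n$ and $z_n$ lie in the above ball, and
$$\delta:=\langle v_n,z_n-x_n\rangle=\gamma\|Fz_n\|+O(A\gamma^2G)\in[0.6\gamma G,\,1.4\gamma G].$$
This proves (2.5) for $n=1$. For $n\ge2$ we have $\|z_n-z_{n-1}\|\le5\gamma G$, and hence
$$\|v_n-v_{n-1}\|\le\frac{\|Fz_n-Fz_{n-1}\|}{2G/3}\le8\gamma.$$
Therefore $\langle v_n,v_{n-1}\rangle=1-O(\gamma^2)$ and $P_{C_n}0=(r_n+\delta-O(\gamma^2))v_n$. This point lies in $Q_n$, so it equals $x_{n+1}$. Also $s_n\le\delta+8\gamma r_n\le4\gamma G$, which proves (2.5).

Let $m$ be the first index with $r_m\ge1/4$. Then $r_m\le1/3$ and
$$m\le2+1/(2\gamma).\tag{2.6}$$
We may therefore assume $N>m$. For $m\le n\le N$, the point $x_n$ has distance at least one from every zero of $F$. By (2.1), Lemma 2.1 applies at radius $r_n$. Define
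$$p_n=p(r_n),\qquad e_n=x_n-p_n,\qquad g_n=\|Fp_n\|,\qquad\ell_n=\sqrt{\gamma g_nr_n}.$$
Since $\|x_n\|=\|p_n\|$, we have $\langle x_n,e_n\rangle=-\langle p_n,e_n\rangle=\|e_n\|^2/2$. We prove by induction that
$$\|e_n\|\le3\ell_n,\qquad s_{n-1}\le3\ell_n\qquad(m\le n\le N).\tag{2.7}$$

By (2.5), $Fz_{m-1}=-\nu x_m$ with $\nu\ge2G$, and $\|x_m-z_{m-1}\|\le6\gamma G$. So (2.2) gives
$$0\le\langle Fx_m,e_m\rangle\le-G\|e_m\|^2+6\gamma G\|e_m\|.$$
Thus $\|e_m\|\le6\gamma$. As $\ell_m^2\ge\gamma G/6$, (2.7) holds for $n=m$.

**Step 2. The normal of the cut.** Assume (2.7) for some $n<N$. We drop the index $n$ and indicate the index $n+1$ by a plus sign. Put $\mu=g/r$ and $\rho=1/\mu$.

We have $1/4\le r\le\kappa$ and $g\le2\kappa$. The inequality $1\le\|Fx\|\le g+3\sigma\sqrt g$ gives $g\ge1-3\sigma$. Using $\gamma g=\ell^2/r$, we deduce
$$A\ell=O(\sigma g),\qquad(1+\rho)\ell=O(\sigma r),\qquad(1+\rho)\gamma g=O(\sigma\ell).\tag{2.8}$$

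Let $f=Fz$, and define $\lambda$ and $u$ as in Lemma 1.2. By (2.7) and (2.8), $Fy=Fp+O(\sigma g)$ and $f=Fx+O(\gamma g)$. Since $f+\mu x=f-Fp+\mu e$,
$$\|u\|\le\|f+\mu x\|\le(1+\mu)\|e\|+O(\sigma\mu\ell).\tag{2.9}$$
It follows that
$$\lambda=(1+O(\sigma))\mu,\qquad\Delta=(1+O(\sigma))\mu\ell^2.\tag{2.10}$$
In particular, Lemma 1.2 applies.

Put $\theta=\|e\|^2/(2r^2)$ and $q=x+\theta p$. Then $\langle p,q-p\rangle=0$ and $\|q-x\|=O(\gamma g)$. By (2.2),
$$\langle Fq,e\rangle\ge-\theta\langle Fq,p\rangle=(1+O(\sigma))\mu\|e\|^2/2.$$
Replacing $Fq$ by $f$ and adding $\lambda\langle x,e\rangle$, we obtain
$$\langle u,e\rangle\ge\mu\|e\|^2-O(\sigma\mu\ell^2).\tag{2.11}$$

Introduce
$$X=\frac{\|e\|^2}{\ell^2}\le9,\qquad U=\frac{\|u\|^2}{\mu^2\ell^2},\qquad V=\frac{\langle u,e\rangle}{\mu\ell^2}.$$
Then (2.9), (2.11) and the Cauchy–Schwarz inequality give
$$\sqrt U\le(1+\rho)\sqrt X+O(\sigma),\qquad V\ge X-O(\sigma),\qquad|V|\le\sqrt{UX}.\tag{2.12}$$
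Let $j=1$ if $\dim H\le2$, and $j=2$ otherwise. With $\omega=(1+\rho)^{-j}$, we claim that
$$V\ge(1-O(\sigma))\omega U-O(\sigma).\tag{2.13}$$

For $j=2$, this follows from $\omega U\le X+O(\sigma)$. For $j=1$, (2.12) gives $\omega U\le\sqrt{UX}+O(\sigma)$. In this case $x^\perp$ has dimension at most one, and the component of $e$ along $x$ has norm $\|e\|^2/(2r)=O(\sigma)\|e\|$. Hence $|V|\ge(1-O(\sigma))\sqrt{UX}$. Finally, $V\ge-O(\sigma)$ implies $V\ge|V|-O(\sigma)$, and (2.13) follows.

**Step 3. The progress of one iteration.** Put
$$\tau=\frac{r_+^2-r^2}{\ell^2},\qquad\Pi=\frac{\langle p,x_+-x\rangle}{\ell^2},$$
and note that $\langle u,p\rangle=-\langle u,e\rangle$.

For a step of type II, (2.10) gives
$$U\ge1-O(\sigma),\qquad b\mu=\frac{1+O(\sigma)}U,\qquad\tau=(1+O(\sigma))b\mu,\qquad\Pi=b\mu V.$$
Thus $\tau\le1+O(\sigma)$ and $\Pi\ge\tau(X-O(\sigma))$.

For a step of type I, $U\le1+O(\sigma)$, so $X\le1+O(\sigma)$ by (2.12). Here $x_+=b\lambda x-bu$, and
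$$(b\lambda-1)r^2=\frac{r^2(\lambda\Delta-\|u\|^2)}{\lambda^2r^2+\|u\|^2}=(1-U+O(\sigma))\ell^2.$$
Hence $b\mu=1+O(\sigma)$, and
$$\tau=2-U+O(\sigma),\qquad\Pi=1-U+V+O(\sigma).$$

For both types, (2.13) now yields
$$\Pi\ge(1-O(\sigma))\omega-O(\sigma\tau),\qquad\tau\le2+O(\sigma).\tag{2.14}$$

By (2.3) and (2.8),
$$\|p_+-p\|\le(1+2\rho)\frac{\tau\ell^2}{2r}=O(\sigma\tau\ell).$$
Also $\|x_+-p\|^2=\ell^2(X+\tau-2\Pi)$, and this is $O(\ell^2)$ because $s^2\le\tau\ell^2$. Therefore
$$\|e_+\|^2=\ell^2\big(X+\tau-2\Pi+O(\sigma\tau)\big),\qquad\ell_+^2=(1+O(\sigma\tau))\ell^2.\tag{2.15}$$

For type I, this gives $X_+\le3+O(\sigma)$. For type II, it gives
$$X_+\le X+\tau(1-2X+O(\sigma)),$$
which is at most $X$ if $X\ge1$, and at most $3$ otherwise. In all cases $X_+\le9$ and $s\le3\ell_+$. This completes the induction for (2.7).

**Step 4. Summation.** Since $g\ge1-3\sigma$, we have $\omega\ell^2\ge(1-O(\sigma))\gamma r(1+r)^{-j}$. Put $W(r)=(1+r)^j/(2r)$. By (2.14) and (2.15), for $m\le n<N$,
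$$(1-O(\sigma))\gamma\le(1+O(\sigma))(1+r_n)^j(r_{n+1}-r_n)+W(r_n)\big(\|e_n\|^2-\|e_{n+1}\|^2\big).$$
We have $W(r_m)\le4$, $|W'|\le8$ on $[1/4,\infty)$, and $\|e_n\|^2\le18\sigma^2\kappa$. Summation by parts thus bounds the sum of the last terms by $O(\sigma^2\kappa^2)$. Consequently
$$\gamma(N-m)\le(1+O(\sigma))\int_{1/4}^{\kappa}(1+r)^j\,dr+O(\sigma^2\kappa^2).$$
By (2.6), $\gamma m\le(5/4)^{j+1}/(j+1)$. Adding the two estimates gives
$$\gamma N\le(1+O(\sigma))\frac{(1+\kappa)^{j+1}}{j+1},$$
as required. □

## 3. Worst-case examples

This section contains the matching examples and a comparison with (1.2). We identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle h,k\rangle=\operatorname{Re}(h\bar k)$, and write $[a]_+=\max\{a,0\}$.

**Example 3.1.** Let $H=\mathbb R\times\mathbb C$, $C=H$ and $x_0=0$. For a constant $T$, put $\nu=e^{-T^2/\gamma}$ and
$$F(t,h)=\big(\max\{-1,t-\kappa\},\,ih\big)-\nu\,[\gamma/2-t-\operatorname{Re}h]_+\,(1,1).\tag{3.1}$$
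The first term combines a drift along the $t$-axis with a rotation about it. The second term, including its sign, is the $2\nu$-Lipschitz gradient of a convex function. Its purpose is to push the first step off the axis. Thus $F$ is monotone. For the parameters below, it is $(1+\gamma)$-Lipschitz continuous and vanishes at $(\kappa,0)$.

**Proposition 3.1.** *There are $T$ and $c$, depending only on $\alpha$, such that for $\gamma\le1/c$, $\kappa\ge c$ and every sequence $\{\alpha_n\}\subset[0,\alpha]$, Algorithm 2.1 applied to (3.1) with $\beta=\gamma$ and $\varepsilon=1$ satisfies*
$$N\ge\frac{(\kappa-c)^3}{3\gamma(1+c\gamma\kappa)}.\tag{3.2}$$

**Proof.** Here the constants in $O(\cdot)$ depend only on $A$. We first choose $T$ large. Then we take $\gamma$ small and $\kappa$ large in terms of $A$ and $T$.

On the set
$$\Omega=\{(t,h):t\le\kappa-1,\ t+\operatorname{Re}h\ge\gamma/2\}$$
we have $F(t,h)=(-1,ih)$. Write $x_n=(t_n,h_n)$. Dropping the index $n$, put
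$$k=h+\alpha_n(h-h_{n-1}),\qquad\zeta=h-i\gamma k,\qquad J=\langle k,h\rangle.$$
If $y_n\in\Omega$, then $z_n=(t+\gamma,\zeta)$. If also $z_n\in\Omega$, then (2.4) gives the following data for Lemma 1.2:
$$\begin{gathered}
f=(-1,i\zeta),\qquad\Delta=\gamma(1+J),\qquad\lambda=\frac{1-E}{t},\\
u=(-E,\ ih+\gamma k+\lambda h),\qquad\text{where }E=\frac{|h|^2+\gamma tJ}{t^2+|h|^2}.
\end{gathered}\tag{3.3}$$
In particular, a step of type I is
$$t_{n+1}=\frac{t+\gamma}{1+|\zeta|^2},\qquad h_{n+1}=-it_{n+1}\zeta.\tag{3.4}$$

**Step 1. Motion near the axis.** With $\zeta_1=\nu\gamma^2/2$, we have $z_1=(\gamma+\zeta_1,\zeta_1)\in\Omega$ and
$$x_2=\frac{\gamma+\zeta_1}{1+\zeta_1^2}\,(1,-i\zeta_1).$$
So $\gamma\le t_2\le2\gamma$ and $\nu\gamma^3/2\le|h_2|\le\nu\gamma^3$.

Let $m$ be the first index with $t_m\ge T$. We claim that each step with $2\le n<m$ is given by (3.4) and satisfies
$$\gamma/2\le t_{n+1}-t_n\le\gamma,\qquad|h_{n+1}|\le(4T)^{n-1}|h_2|.$$
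Assume this for smaller indices. Then $t_n\ge n\gamma/2$, so $n\le2T/\gamma$. Since $2T\ln(4T)\le T^2$, it follows that $|h_{n-1}|,|h_n|\le\gamma^3$. Hence $x_n,y_n,z_n\in\Omega$. By (3.3), $\|u\|=O(\gamma^2)$ and $\lambda\Delta\ge\gamma/(4T)$. The step is therefore of type I, and (3.4) proves the claim.

**Step 2. Inertia cannot cancel the displacement.** For $2\le n<m$, (3.4) reads $h_{n+1}=-t_{n+1}B_nh_n$, where
$$B_2=i+\gamma(1+\alpha_2),\qquad B_{n+1}=i+\gamma(1+\alpha_{n+1})+\frac{a_n}{B_n},\qquad a_n=\frac{\gamma\alpha_{n+1}}{t_{n+1}}.$$
Since $a_n\ge0$, induction gives $\operatorname{Re}B_n\ge\gamma$.

Put $n_0=\lceil32A\rceil$. For $n\ge n_0$ we have $a_n\le1/16$. If $|B_{n+1}|<1/4$ for such an $n$, then $a_n/|B_n|>3/4$. This implies $|B_n|<1/12$ and
$$\operatorname{Re}B_{n+1}\ge\frac{a_n}{|B_n|^2}\operatorname{Re}B_n\ge9\operatorname{Re}B_n.$$
Iterating back to $n_0$, we conclude that $|B_n|\ge1/4$ for $n\ge n_0+\ln(1/\gamma)$. Since $m\ge T/\gamma$, it follows that $|h_m|\ge|h_{m-1}|$. Using $m!(\gamma/8)^m\ge e^{-8/\gamma}$, we also get
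$$|h_m|\ge|h_2|\,\gamma^{\,n_0+\ln(1/\gamma)}\prod_{n=3}^m\frac{n\gamma}{8}\ge e^{-2T^2/\gamma}.\tag{3.5}$$

**Step 3. Spiral motion.** We show that the following properties, which hold at $n=m$, pass from $n$ to $n+1$ as long as $t_n\le\kappa-2$:

(P1) $0\le t_n-t_{n-1}\le\gamma$;

(P2) $|h_{n-1}|\le(1+\frac1{2A})|h_n|$;

(P3) $|h_n|^2\le\min\{3\gamma t_n,5\}$;

(P4) $|h_n|^2\ge\gamma/9$ or $|h_n|\ge2^{n-m}|h_m|$.

Assume them up to $n$. If $|h|^2<\gamma/9$, then (P4) and (3.5) give $n-m\le3T^2/\gamma$. By (P1),
$$|h|^2<\gamma/9\ \Longrightarrow\ t\le4T^2.\tag{3.6}$$

Property (P2) gives $|k|\le2A|h|$ and $|h|^2/2\le J\le2A|h|^2$. Together with (P1) and (P3), this shows that $x_n,y_n,z_n\in\Omega$. Put $\chi=\gamma+1/t$, which is as small as we wish. From (3.3),
$$E>0,\qquad\lambda=\frac{1+O(\chi)}t,\qquad u=(-E,wh),\qquad\|u\|^2=(1+O(\chi))|h|^2,$$
where $w=i+O(\chi)$.

Suppose that the step is of type I. Then $|h|^2\le(1+O(\chi))\gamma/t<\gamma/9$, so $t\le4T^2$. By (3.4),
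$$t\le1/\lambda<t_{n+1}\le t+\gamma,\qquad|h_{n+1}|=(1+O(\chi))t|h|.$$
Thus $|h_{n+1}|\ge2|h|$ and $|h_{n+1}|^2\le2\gamma t\le5$. All four properties persist.

Suppose that the step is of type II. Then
$$b=(1+O(\chi))\frac{\gamma(1+J)}{|h|^2}\le2t,\qquad h_{n+1}=(1-bw)h,\qquad t_{n+1}-t=bE.$$
Since $J\le2A\min\{3\gamma t,5\}$, we have $(1+J)(1+2A\gamma t)\le1+O(\gamma t)$. Hence, for some $c_1=c_1(A)$,
$$0<t_{n+1}-t\le\frac{\gamma}{t^2}\Big(1+\frac{c_1}t\Big)(1+c_1\gamma t).\tag{3.7}$$
This gives (P1). Since $b$ is real, $|1-bw|\ge|\operatorname{Im}w|/|w|=1-O(\chi)$, which gives (P2).

If $|h|^2\le\gamma/4$, then $b\ge3$, so $|h_{n+1}|\ge2|h|$. Otherwise $|h_{n+1}|^2\ge\frac49|h|^2\ge\gamma/9$. This gives (P4).

Finally, Lemma 1.2 and the inequality $2tE\ge|h|^2/t+\frac32\gamma J$ yield
$$|h_{n+1}|^2-|h|^2\le b(\Delta-2tE)\le b\Big(\gamma-\frac{|h|^2}t-\frac{\gamma|h|^2}4\Big).$$
So $|h|^2$ increases only if $|h|^2<\min\{\gamma t,4\}$, and then by at most $b\gamma\le2\gamma t$. Moreover $b\gamma\le1$: indeed $b=O(1)$ if $|h|^2\ge\gamma/9$, and otherwise $b\le8T^2$ by (3.6). This gives (P3).

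**Step 4. Counting.** Every step with $4T^2<t_n\le\kappa-2$ is of type II and obeys (3.7). Put $c_2=4T^2+c_1+2$ and $\phi(t)=[t-c_2]_+^3$. If $t_n\le\kappa-2$ and $t_{n+1}>c_2$, then
$$\phi(t_{n+1})-\phi(t_n)\le3(t_n-c_1)^2(t_{n+1}-t_n)\le3\gamma(1+c_1\gamma\kappa).$$
If $t_{n+1}\le c_2$, the left side vanishes. Since $\|Fx_n\|\ge1$ until $t_n$ exceeds $\kappa-2$, we conclude that
$$N\ge\frac{\phi(\kappa-2)}{3\gamma(1+c_1\gamma\kappa)}.$$
This proves (3.2). □

**Example 3.2.** Let $H=\mathbb R^2$, $\beta=\varepsilon=1$, and
$$C=\{(t,h):t\le D-1,\ h\ge0\},\qquad F\equiv(-1,3),\qquad x_0=(0,\eta).$$
This is a linear program with the unique solution $(D-1,0)$. Since $F$ is constant, inertia has no effect on $\{x_n\}$.

**Proposition 3.2.** *There is $\eta\in[0,1/40]$ such that $N\ge D^2/25$ for all $D\ge1000$.*

**Proof.** While $t_n\le D-2$ and $h_n\le3$, we have $z_n=(t_n+1,0)$, $R(x_n)\ge1$, and
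$$C_n=\{(t,h):t-t_n-1\ge h_nh\}.$$
We study the recursion defined by these half-spaces, which does not involve $D$, by a shooting argument.

We have $x_2=(1,0)$. For $x_n=(t,h)$, apply Lemma 1.2 to $x_n-x_0$, with $f=(-1,h)$ and $\Delta=1+h^2$. In the ranges used below, $\lambda>0$. The step is of type I exactly when
$$((1+t)h-\eta)^2<(t-h(h-\eta))(1+h^2).\tag{3.8}$$

If $1\le t\le200$ and $|h|\le1/40$, then (3.8) holds, and
$$t_{n+1}=\frac{t+1+\eta h}{1+h^2}\in[t+0.87,\ t+1.001],\qquad h_{n+1}=\eta-t_{n+1}h.$$
In particular $x_3=(2,\eta)$, and $|h_{n+1}|\ge(t_{n+1}-1)|h_n|\ge|h_n|$ for $n\ge3$ in this range.

Increase $\eta$ from $0$ until $\max_{n\le199}|h_n|$ first equals $1/40$. Throughout, $170\le t_{200}\le200$. At the start $h_{200}=0$, while at the end $|h_{199}|=1/40$ and $|h_{200}|>4$. Hence there is a closed interval $I$ of values of $\eta$ on which $|h_{200}|$ has range exactly $[2/5,5/2]$.

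If $t_n\ge170$ and $1/3\le|h_n|\le3$, then (3.8) fails. The increment $\delta_n=t_{n+1}-t_n$ is then
$$\delta_n=\frac{(1+h_n^2)(h_n-\eta)}{(1+t_n)h_n-\eta}.$$
Since $x_{n+1}$ lies on the boundary of $C_n$, we obtain
$$0.9\,\frac{1+h_n^2}{t_n}\le\delta_n\le1.1\,\frac{1+h_n^2}{t_n},\qquad|h_nh_{n+1}|=1-\delta_n\in[0.93,1].\tag{3.9}$$

Call $n\ge200$ *regular* if $1/3<|h_l|<3$ for $200\le l\le n$. If $n$ and $n+1$ are regular and $|h_n|>2$, then (3.9) gives successively $|h_{n+1}|<1/2$, $\delta_{n+1}<\delta_n$ and $|h_{n+2}|>|h_n|$. Thus all regular indices with $|h_n|>2$ have the same parity.

Let $I_0$ and $I_1$ be the sets of $\eta\in I$ for which such an index exists and is even or odd, respectively. These sets are disjoint and relatively open. They are nonempty, as the cases $|h_{200}|=5/2$ and $|h_{200}|=2/5$ show. Since $I$ is connected, some $\eta\in I$ belongs to neither.

For this $\eta$, induction using (3.9) shows that every $n\ge200$ is regular and satisfies $2/5\le|h_n|\le2$. Hence $\delta_n\le11/t_n$ and $t_n^2\le200^2+23n$. It follows that
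$$N\ge\frac{(D-2)^2-200^2}{23}-1\ge\frac{D^2}{25}.\qquad\square$$

**Proof of Theorem 2.1.** (i) Let $\tilde F$ be the mapping (3.1) with parameters $\gamma/(1+\gamma)$ and $\kappa/(1+\gamma)$, and set $F(x)=\tilde F(x/(1+\gamma))$. Then $F$ is monotone and $1$-Lipschitz continuous, and it has a zero of norm $\kappa$. Its iterates with step size $\gamma$ are $1+\gamma$ times those of $\tilde F$ with step size $\gamma/(1+\gamma)$. To embed the example in $H$, compose $F$ with the orthogonal projection onto a three-dimensional subspace. Thus $\mathcal N_{\rm eq}$ satisfies (3.2), with a larger constant $c$. This gives the lower bound in (i).

If $\sigma\le\sigma_0$, the matching upper bound is Theorem 2.2. Otherwise $\kappa^2/\gamma^2\le A^2\sigma_0^{-2}\kappa^3/\gamma$, and Proposition 2.1 applies. The asymptotic formula follows by comparing (3.2) with Theorem 2.2.

(ii) Take $D=\kappa/\gamma$ in Example 3.2, multiply all lengths and the step size by $\gamma$, and embed the plane in $H$. Propositions 3.2 and 2.1 give the result. □

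**Remark 3.1.** For $\kappa\ge2$ and $\gamma\le1/4$, apply (1.2) with step size $\gamma$ to $F(h)=2ih/\kappa$ on $\mathbb C$, starting from $|h|=\kappa$. Each step multiplies $|h|^2$ by $1-\theta^2+\theta^4$, where $\theta=2\gamma/\kappa$. So at least $3\kappa^2/(16\gamma^2)$ steps are needed to reach $|Fh|<1$. By Theorem 2.2, when $\sigma\le\sigma_0$, the worst case of Algorithm 2.1 on equations is smaller by a factor of order at least $1/(\gamma\kappa)$. The planar bound in the same theorem shows that the dimension in Theorem 2.1(i) cannot be lowered.

**Remark 3.2.** Take $\beta=1/(4L^2)$, which is admissible in [9] for large $L$. When $L$ and $Ld/\varepsilon$ are large and $\dim H\ge3$, Theorem 2.1 gives
$$\mathcal N_{\rm eq}\asymp L^4\min\{(d/\varepsilon)^3,(d/\varepsilon)^2\},\qquad\mathcal N_{\rm vi}\asymp L^4(d/\varepsilon)^2.$$
No inertial rule satisfying (c) improves these orders. By contrast, the larger step size $\beta=1/(4L)$ gives $O(L^2d^2/\varepsilon^2)$ iterations, by Proposition 2.1.

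## References

[1] M. Marques Alves, J.E. Navarro Caballero and R.T. Marcavillaca, *A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities*, arXiv:2407.03485, 2024.

[2] H.H. Bauschke and P.L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., 2001, 26, 248–264.

[3] R.I. Boţ and E. Chenchene, *Extra-gradient method with flexible anchoring: strong convergence and fast residual decay*, arXiv:2410.14369, 2024.

[4] F.E. Browder, *Existence and approximation of solutions of nonlinear variational inequalities*, Proc. Natl. Acad. Sci. USA, 1966, 56, 1080–1086.

[5] R.E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl., 1974, 48, 114–126.

[6] Z. Chen, *A unifying view of anchoring via operator-side Tikhonov regularization*, arXiv:2605.30905, 2026.

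[7] Y. Haugazeau, *Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes*, Thèse, Université de Paris, 1968.

[8] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon, 1976, 12, 747–756.

[9] L. Liu and X. Qin, *On the strong convergence of a projection-based algorithm in Hilbert spaces*, J. Appl. Anal. Comput., 2020, 10, 104–117.

[10] Y. Malitsky, *Projected reflected gradient methods for monotone variational inequalities*, SIAM J. Optim., 2015, 25, 502–520.

[11] N. Nadezhkina and W. Takahashi, *Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings*, SIAM J. Optim., 2006, 16, 1230–1241.

[12] C.H.J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv:1506.08247, 2015.

[13] M.V. Solodov and B.F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program., 2000, 87, 189–202.

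[14] J.C. Yao, *Variational inequalities with generalized monotone operators*, Math. Oper. Res., 1994, 19, 691–705.
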